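# A Sharp Threshold for Temporal Abstraction in Forward–Backward Goal Reaching under Brownian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward–backward (FB) representations answer a goal query with the optimal policy for a rank-$d$ projection of the goal reward. Action repetition is observed to improve them, but existing bounds say neither whether it is needed nor how much. We settle both questions for point goals, velocity control and Brownian noise, when FB exactly minimizes its population Bellman residual on uniform data. The state space is an $n$-dimensional smooth maze or flat torus. Each action is held for a time $h$, which on the torus is exactly action repetition.

Let $\lambda\asymp d^{1/n}$ be the largest frequency among the features. As $d\to\infty$ and $h\to0$, FB is asymptotically optimal **if and only if**
$$\lambda^{(n-3)/2}\,\frac{h\lambda^2}{e^{h\lambda^2}-1}\to0 .$$
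This holds for every interior goal, except possibly the centre of a ball. The condition always holds for $n=2$ and reads $h\lambda^2\to\infty$ for $n=3$. For $n\ge4$ it gives a sharp threshold at $h\lambda^2=\frac{n-3}{2}\log\lambda+\log\log\lambda$. On the torus we also identify the limiting policy below the threshold. It is greedy for a randomly perturbed value gradient and is determined by an explicit Hamilton–Jacobi–Bellman equation.

## 1 Introduction

Zero-shot control asks one pretrained representation to supply a good policy for every task. The successor representation (SR) is a natural candidate, because it maps rewards linearly to values (Dayan, 1993). FB representations factorize it at rank $d$ and reach a goal $g$ by running the policy indexed by the embedding $B(g)$ (Touati and Ollivier, 2021; Touati et al., 2023).

Azad et al. (2026) report that increasing $d$ does little for FB, while repeating each action $k$ times helps considerably. They attribute this to low-pass filtering. Their analysis is an upper bound for finite MDPs, with constants that grow with the number of states, and it assumes that a useful range of $k$ exists. It leaves open whether a perfectly trained FB agent needs temporal abstraction at all, and how $k$ should scale with $d$.

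We answer these questions for point goals in a continuous navigation model with Brownian noise, in the limit of many features and short hold times. Rank truncation surrounds the goal with a ripple of spurious reward. The FB policy is optimal for this rippled reward, so it exploits the ripple, and the profit feeds back into its value function. We compute the limit of this nonlinear feedback and obtain two main results.

- **A necessary and sufficient condition (Theorem 4.2).** One number $A(d,h)$ decides asymptotic optimality in every smooth maze and on the torus, for every dimension $n\ge2$, speed limit and discount rate. The only excluded interior goal is the centre of a ball. On the torus this determines the required repeat factor, including its leading constant for $n\ge4$.
- **The exact limiting policy (Theorem 5.1).** On the torus, $A$ acts as a temperature. The deterministic FB policy oscillates in space and behaves like a specific stochastic policy. For $n\ge4$ and weak control, this makes large embeddings far below the threshold much worse than an embedding with $2n+1$ features.

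## 2 Related Works

FB representations were developed by Blier et al. (2021) and Touati and Ollivier (2021), whose guarantees bound suboptimality by an approximation error of the SR. Touati et al. (2023) give the loss used here and observe that $F$ consists of the successor features of $B$. Proposition 3.3 is a short consequence of their formulation. Zheng et al. (2026) show that low-rank FB can make arbitrarily large value errors on some rewards. Our result instead follows one fixed goal as the rank grows, and it concerns the return of the policy.

Ollivier (2025) identifies optimal features for regularized policies under random reward priors, including point goals. Chandrasekar and Machado (2026) bound the value error of Laplacian features by the reward reconstruction error. For a point goal in a continuous space, that error does not vanish in any $L^p$ norm.

Dubail et al. (2025) obtain low-rank structure by shifting the successor measure in time, and Azad et al. (2026) by repeating actions. These are the closest works. Neither gives a condition on the abstraction that is necessary for the FB policy to succeed. The separate cost of holding actions is studied by Krylov (1999), Jakobsen et al. (2019) and Metelli et al. (2020).

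The ripple itself is classical. Spherical partial sums fail to localize (Bochner, 1936; Alimov et al., 1976), and we analyze them with the wave-equation method (Hörmander, 1968; Pinsky and Taylor, 1997). Random-phase series like ours describe lattice-point errors (Bleher et al., 1993). Bellman equations with a randomly perturbed maximum appear in dynamic discrete choice (Rust, 1987). Our contribution is to determine what the optimal controller does with the ripple, and when temporal abstraction removes its effect.

## 3 Background

Let $n\ge2$. The state space $\mathcal S$ is either the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$ or a *maze*, meaning the closure of a bounded connected open subset of $\mathbb R^n$ with smooth boundary. Integrals over $\mathcal S$ and $L^p$ norms use the uniform probability measure, and $|\mathcal S|$ denotes Lebesgue volume.

Let $\Delta$ be the Laplacian, with Neumann boundary conditions in a maze, and let $q_t$ be the kernel of $e^{t\Delta}$. We write $-\Delta\phi_j=\lambda_j^2\phi_j$ for a real orthonormal eigenbasis, with $0=\lambda_1<\lambda_2\le\cdots$.

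### 3.1 Held Actions

Fix a speed limit $\beta>0$ and a discount rate $\alpha>0$. Actions are velocities $a\in\mathbb R^n$ with $|a|\le\beta$.

**Definition 3.1 (Hold-time MDP).** For $0<h\le1$, let $s\oplus a=s+ha$ if the segment from $s$ to $s+ha$ lies in $\mathcal S$, and let $s\oplus a=s$ otherwise. The MDP $\mathcal M_h$ has transition density $q_h(s\oplus a,\cdot)$ and discount $\gamma=e^{-\alpha h}$.

On the torus, the configuration space of an arm with $n$ revolute joints, a step is $s'=s+ha+\sqrt{2h}\,\xi$ with $\xi$ standard Gaussian. Repeating each action of $\mathcal M_{h_0}$ for $k$ steps therefore gives exactly $\mathcal M_{kh_0}$. In a maze the two differ in how they meet walls, and our results concern $\mathcal M_h$.

### 3.2 Forward-Backward Representation

An FB representation consists of a continuous map $B:\mathcal S\to\mathbb R^d$ with $\int BB^\top=I$, bounded maps $F(\cdot,\cdot,z)$, and measurable policies $\pi_z(s)\in\arg\max_aF(s,a,z)^\top z$. Its population Bellman residual is
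$$\mathcal L=\mathbb E_{z,s,a,x}\Big[\Big(\big(F(s,a,z)-\gamma\,\mathbb E_{s'}F(s',\pi_z(s'),z)\big)^\top B(x)-q_h(s\oplus a,x)\Big)^2\Big].$$
Here $s,a,x$ are independent and uniform, $s'$ is the next state, and $z$ has any fixed law.

**Definition 3.2 (Ideal FB representation).** A representation is *ideal* if the components of $B$ span the same space as $\phi_1,\dots,\phi_d$ for some choice of eigenbasis, and for all $s,a,z$,
$$F(s,a,z)=\mathbb E_{s'}\big[B(s')+\gamma F(s',\pi_z(s'),z)\big].\tag{1}$$

**Proposition 3.3 (Minimizers of the FB loss).** Ideal representations exist and minimize $\mathcal L$ globally. Every global minimizer has such a $B$ and satisfies (1) almost everywhere. In an ideal representation, $\pi_z$ is optimal in $\mathcal M_h$ for the reward $B^\top z$.

### 3.3 Goal Reaching

Start from a uniform state. Let $\mu^\pi$ be the continuous density of $(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_{t+1})$. The return for the goal reward $\delta_g$ is
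$$J_h(\pi)=\mu^\pi(g),\qquad J_h^\star=\sup_\pi J_h(\pi).$$
Doing nothing earns $1$. Lemma A.3 shows that $J_h^\star$ converges to a limit $J^\star>1$ as $h\to0$.

FB answers the query with $z=B(g)$. The policy $\pi_{B(g)}$ is therefore optimal for
$$r=\sum_{j\le d}\phi_j(g)\,\phi_j .$$

## 4 A Sharp Threshold for Temporal Abstraction

### 4.1 The Ripple Amplitude

**Definition 4.1 (Ripple amplitude).** For $d\ge2$, let $\lambda=\lambda_d$ and $\tau=h\lambda^2$, and set
$$A=\lambda^{(n-3)/2}\,\frac{\tau}{e^\tau-1}.$$

Three factors explain this definition. Away from the goal, $r$ oscillates with frequency $\lambda$ and height about $\lambda^{(n-1)/2}$. The SR damps that frequency by about $h/(e^\tau-1)$. The policy responds to a gradient, which contributes another factor $\lambda$.

**Theorem 4.2 (Threshold for asymptotic optimality).** Let $g$ be an interior point of $\mathcal S$, and suppose that $\mathcal S$ is not a ball centred at $g$. Along any sequence of ideal FB representations with $d\to\infty$ and $h\to0$,
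$$J_h(\pi_{B(g)})\to J^\star\quad\Longleftrightarrow\quad A\to0 .$$
Moreover, $J^\star-J_h(\pi_{B(g)})\le CA+o(1)$, where $C$ depends only on $\mathcal S,g,\alpha,\beta$.

The criterion involves neither $\alpha$ nor $\beta$. In particular, no fixed increase of the horizon moves the threshold.

### 4.2 The Required Repeat Factor

**Corollary 4.3 (Action repetition on the torus).** Let $\mathcal S=\mathbb T^n$. Take ideal representations of the $k$-repeat MDP of $\mathcal M_{h_0}$, with $d\to\infty$ and $kh_0\to0$. Execute $\pi_{B(g)}$ with repetition in $\mathcal M_{h_0}$, counting reward at every primitive step. Its regret against $J^\star_{h_0}$ tends to zero exactly under the following conditions.

| Dimension | Necessary and sufficient condition |
|---|---|
| $n=2$ | none |
| $n=3$ | $kh_0\lambda^2\to\infty$ |
| $n\ge4$ | $kh_0\lambda^2-\frac{n-3}{2}\log\lambda-\log\log\lambda\to+\infty$ |

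On the torus $d\sim\omega_n\lambda^n$, where $\omega_n$ is the volume of the unit ball. For $n\ge4$ the critical repeat factor is therefore
$$k^\star\sim\frac{n-3}{2n}\,\Big(\frac{\omega_n}{d}\Big)^{2/n}\frac{\log d}{h_0}.$$
In this model, the useful range of $k$ assumed by Azad et al. (2026) begins at $k^\star$. Without repetition, the threshold is reached only when $d$ is of order $\big(h_0^{-1}\log h_0^{-1}\big)^{n/2}$.

## 5 The Policy Below the Threshold

### 5.1 Rank Truncation Acts as a Temperature

On the torus, define for $x\ne g$ the random vector
$$Z(x)=2(2\pi)^{(n-1)/2}\sum_{y\in x-g+2\pi\mathbb Z^n}\frac{y}{|y|^{(n+3)/2}}\cos\Theta_y ,$$
where the phases $\Theta_y$ are independent and uniform on $[0,2\pi)$. There is one term for each straight path from $g$ to $x$, and the series converges in mean square.

**Theorem 5.1 (Limiting policy on the torus).** Let $\mathcal S=\mathbb T^n$. Take ideal FB representations with $d\to\infty$, $h\to0$ and $A/(1+A)\to\kappa\in[0,1]$. The equation
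$$\alpha V-\Delta V=(1-\kappa)\,\delta_g+\beta\,\mathbb E\,|\nabla V+\kappa Z|\tag{2}$$
has a unique solution $V\in W^{1,1}$. The policies $\pi_{B(g)}$ converge weak-$*$ in $L^\infty$ to
$$b=\beta\,\mathbb E\,\frac{\nabla V+\kappa Z}{|\nabla V+\kappa Z|}.\tag{3}$$
Their returns converge to $\mu(g)$, where $\mu$ is the unique continuous solution of
$$\alpha(\mu-1)-\Delta\mu+\operatorname{div}(\mu b)=0.$$
If $\kappa>0$, then $|b|<\beta$ almost everywhere.

At $\kappa=0$, equation (2) is the true optimality equation. At $\kappa=1$ the goal reward has disappeared from it, and the agent is guided only by the strength of the ripple.

### 5.2 Embedding Dimension Can Hurt

Call $(J_h(\pi_{B(g)})-1)/(J^\star-1)$ the *share* of the attainable gain that FB obtains.

**Corollary 5.2 (Small embeddings beat large ones under weak control).** Let $\mathcal S=\mathbb T^n$ with $n\ge4$, fix $\alpha$, and consider ideal FB representations.

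1. For $d=2n+1$ and all sufficiently small $\beta$, the lower limit of the share as $h\to0$ is at least a constant $c(n,\alpha)>0$.
2. If $d\to\infty$, $h\to0$ and $A\to\infty$, the share converges to a limit that tends to $0$ as $\beta\to0$.

For fixed $h$, the regret in $\mathcal M_h$ does vanish as $d\to\infty$, by (A8) below. With $n\ge4$, weak control and short steps, performance is therefore not monotone in $d$. This happens without any sampling or optimization error.

## 6 A Recipe for Goal Inference

On the torus, the choice $k=\lceil \log d/(2h_0\lambda^2)\rceil$ satisfies Corollary 4.3 in every dimension as $d\to\infty$ and $h_0\to0$. The same filtering can also be applied at test time, by averaging the embedding over noisy copies of the goal.

**Proposition 6.1 (Blurred goal embeddings).** Let $g$ be an interior goal, $\varepsilon=(n+1)\lambda^{-2}\log\lambda$, and $z=\int q_\varepsilon(g,x)B(x)\,dx$. Along any sequence of ideal FB representations with $d\to\infty$ and $h\to0$, we have $J_h(\pi_z)\to J^\star$.

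The necessity in Theorem 4.2 is thus specific to the standard query $z=B(g)$. This suggests an experimental test: any benefit of repetition that comes from the ripple should be recoverable by blurring the goal, without retraining.

## 7 Conclusion

For ideal FB agents pursuing point goals under Brownian noise, the low-pass explanation of temporal abstraction has an exact asymptotic form. A single amplitude $A$ combines the state dimension, the rank and the hold time. Apart from one undecided symmetric configuration, FB becomes optimal precisely when $A$ vanishes. On the torus, the limit of $A$ also determines the limiting policy and its return.

## 8 Limitations and Future Work

First, we analyze exact minimizers on uniform data. We do not prove that training with target networks converges to them.

Second, the results are asymptotic and use nondegenerate isotropic noise. For $n=2$ they show that no abstraction is needed. They therefore do not explain the gains that Azad et al. (2026) measure in planar mazes with trained networks and finite $d$.

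Third, literal action repetition and the explicit limit (2) are treated only on the torus. In mazes we treat the hold-time model, and we do not decide necessity when the goal is the centre of a ball.

## A Proofs

Write $\Lambda=\sqrt{-\Delta}$, and let $\Pi$ be the orthogonal projection onto the span of $B$. Fix $p=1+\frac1{2n}$, so that $|y|^{1-n}$ and $|y|^{-(n+1)/2}$ are locally in $L^p$. Constants are independent of $d$, $h$ and the policy. We often omit sequence indices.

We use the following standard facts.

**(F1) Heat kernel** (Eidel'man and Ivasishen, 1970). The kernel $q_t$ is positive and smooth. For $j=0,1,2$ and $t\le1$,
$$|\nabla_s^jq_t(x,s)|\le Ct^{-(n+j)/2}e^{-c|x-s|^2/t}.$$
For $t\ge1$ these derivatives are uniformly bounded.

**(F2) Smooth multipliers** (Coulhon et al., 2012). For even $\chi\in C_c^\infty(\mathbb R)$, the operators $\chi(\Lambda/\lambda)$ are bounded on $L^1$, uniformly in $\lambda\ge1$.

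**(F3) Finite propagation speed.** Let $\sigma$ be even and Schwartz, with $\hat\sigma$ supported in $[-T,T]$. In a maze with $T<\operatorname{dist}(g,\partial\mathcal S)$,
$$\sigma(\Lambda)\delta_g(x)=|\mathcal S|(2\pi)^{-n}\int_{\mathbb R^n}\sigma(|\xi|)e^{i\xi\cdot y}d\xi,\qquad y=x-g.$$
The integral vanishes for $|y|>T$. On the torus the formula holds for every $T$ after summing over $y\in x-g+2\pi\mathbb Z^n$. We call these values of $T$ *admissible*.

**(F4) Counting.** We have $\sum_{\lambda_j\in[u,u+1]}\phi_j(g)^2\le C(1+u)^{n-1}$. This follows from (F3) at $x=g$, applied to a nonnegative band-limited bump translated to $\pm u$. On the torus, $\sum_{\lambda_j\le u}\phi_j(g)^2=\omega_nu^n+o(u^{n-1})$ (Hlawka, 1950).

**(F5) Unique continuation** (Regbaoui, 2001). Suppose $f\in W^{2,2}_{\rm loc}$ satisfies $|\Delta f|\le C(|f|+|\nabla f|)$ on a connected open set. If $f$ vanishes on a subset of positive measure, then $f\equiv0$.

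**(F6) Young measures** (Ball, 1989). A sequence of vector fields $f_i$ bounded in $L^p$ has a subsequence that *generates* random vectors $Y(x)$. This means
$$\int\Psi(x,f_i(x))\,dx\to\int\mathbb E\,\Psi(x,Y(x))\,dx$$
whenever $\Psi(x,v)$ is measurable in $x$, continuous in $v$, and bounded in absolute value by $\ell(x)+C|v|$ with $\ell\in L^1$.

### A.1 Minimizers of the FB Loss

*Proof of Proposition 3.3.* Send an unblocked pair $(s,a)$ to $(s+ha,-a)$, and fix blocked pairs. This map is a measure-preserving involution, so $s\oplus a$ is uniform. Pythagoras' theorem in the variable $x$ then gives
$$\mathcal L=\mathbb E\,\big|F(s,a,z)-\mathbb E_{s'}[B(s')+\gamma F(s',\pi_z(s'),z)]\big|^2+\operatorname{tr}\big[(I-\Pi)e^{2h\Delta}\big].$$

For any $B$, the first term vanishes if $\pi_z$ is optimal for $B^\top z$ and $F$ is its successor feature map. An optimal policy exists because the optimal Q-function is a continuous function of $s\oplus a$, which ranges over a compact set. By Ky Fan's principle, the second term is minimized exactly by the stated spaces.

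Finally, the inner product of (1) with $z$ is the Bellman optimality equation for $B^\top z$. ∎

### A.2 Limits of Optimal Policies

Define
$$G=\int_0^\infty e^{-\alpha t}e^{t\Delta}dt,\qquad G_h=h\sum_{l\ge1}\gamma^{l-1}e^{lh\Delta}=m(\Lambda),\qquad m(u)=\frac{h}{e^{hu^2}-\gamma}.$$
Also let
$$D_af(s)=\frac{f(s\oplus a)-f(s)}{h},\qquad \mathcal Ef=\sup_a|D_af-a\cdot\nabla f|.$$
The set $L_h$ of points within $\beta h$ of a wall has measure $O(h)$. Taylor's theorem gives
$$\mathcal Ef(s)\le Ch\sup_{|s'-s|\le\beta h}|\nabla^2f(s')|+\beta|\nabla f(s)|\mathbf 1_{L_h}(s).\tag{A1}$$

For any policy, possibly history dependent, let $\nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$. Its state density is $1-\gamma+\gamma\mu^\pi$. The *flux* $\mathbf j^\pi$ is the density of $\int a\,\nu^\pi(ds,da)$. For every finite signed measure $\zeta$,
$$\langle\mu^\pi,\zeta\rangle=\zeta(\mathcal S)+\int D_a(G_h\zeta)\,d\nu^\pi.\tag{A2}$$
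To see this, first let $\zeta$ be a continuous function. Then $w=G_h\zeta$ satisfies $w=e^{h\Delta}(h\zeta+\gamma w)$, so
$$h\,\mathbb E D_{a_t}w(s_t)=\mathbb E\big[h\zeta(s_{t+1})+\gamma w(s_{t+1})-w(s_t)\big].$$
Sum with weights $(1-\gamma)\gamma^t$ and use $(1-\gamma)\int w=h\int\zeta$. Continuity of the kernels extends the identity to measures.

**Lemma A.1 (Compactness).** Let $h\to0$ along a sequence.

1. If finite signed measures $\zeta_i$ converge weakly to $\zeta$, then $\nabla G_h\zeta_i\to\nabla G\zeta$ in $L^1$ and $\|\mathcal EG_h\zeta_i\|_1\to0$.
2. Every policy has $\|\mu^\pi\|_\infty\le C$. Every sequence of policies has a subsequence with $\mu^\pi\to\mu$ uniformly and $\mathbf j^\pi\to\mu b$ weak-$*$, where $|b|\le\beta$. Each such *limit pair* $(\mu,b)$ satisfies, for all $\zeta$,
$$\langle\mu,\zeta\rangle=\zeta(\mathcal S)+\int\mu\,b\cdot\nabla G\zeta.\tag{A3}$$

*Proof.* **Step 1: Kernel estimates.** Summing (F1) over time gives
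$$|\nabla_s^jG_h(x,s)|\le C(|x-s|+\sqrt h)^{2-n-j},\qquad j=1,2.$$
Moving $s$ by at most $\beta h$ changes this bound by a constant factor. Hence $|D_aG_h(x,\cdot)(s)|\le C|x-s|^{1-n}$. By (A1) and Hölder's inequality,
$$\sup_x\|\mathcal EG_h(x,\cdot)\|_1\le Ch\log(2/h)+Ch^{1-1/p}\to0 .$$

Times below $t_0$ contribute at most $C\sqrt{t_0}$ to the $L^1$ norms of $\nabla_sG_h(x,\cdot)$ and $\nabla_sG(x,\cdot)$. The remaining times give uniformly convergent Riemann sums. Thus $\nabla_sG_h(x,\cdot)\to\nabla_sG(x,\cdot)$ in $L^1$, uniformly in $x$, and the limit is a continuous $L^1$-valued function of $x$.

Such a function is a uniform limit of finite sums $\sum_l c_l(x)f_l$ with $c_l$ continuous and $f_l\in L^1$. Since the $\zeta_i$ have bounded total variation, part 1 follows.

**Step 2: Occupancies.** Apply (A2) to $\delta_x$ and split the integral at distance $\varrho$ from $x$. This gives
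$$\|\mu^\pi\|_\infty\le1+C\varrho\|\mu^\pi\|_\infty+C\varrho^{1-n}.$$
The left side is finite because $q_h$ is bounded, so a small $\varrho$ yields the uniform bound. The fluxes are then bounded in $L^\infty$. By Step 1,
$$\mu^\pi(x)=1+\int\nabla_sG(x,s)\cdot\mathbf j^\pi(s)\,ds+o(1)$$
uniformly in $x$ and $\pi$. The kernels $\nabla_sG(x,\cdot)$ form a compact subset of $L^1$, so weak-$*$ convergence of the fluxes implies uniform convergence of $\mu^\pi$. Finally, $|\mathbf j^\pi|\le\beta(1-\gamma+\gamma\mu^\pi)$ gives the form $\mu b$ of the limit flux. ∎

Part 2 has the following consequence. If $h\to0$ and $\varphi_i\to\delta_g$ weakly, then
$$\sup_\pi|\langle\mu^\pi,\varphi_i\rangle-\mu^\pi(g)|\to0.\tag{A4}$$

**Lemma A.2 (Limit of the Bellman equation).** Let $h\to0$, and let $\pi_i$ be greedy for the optimal Q-function of a reward $r_i$, which may be a finite signed measure. Suppose that $G_hr_i=G_h\varphi_i+\psi_i$, where
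$$\varphi_i\to\varphi_\infty\text{ weakly},\qquad\|\nabla\psi_i\|_p\le C,\qquad\|\mathcal E\psi_i\|_1\to0 .$$
Along a subsequence, $(\nabla\psi_i,\pi_i)$ generates a random pair $(Y,\mathbf a)$, and the policies have a limit pair with $b=\mathbb E\mathbf a$. Moreover, some $V\in W^{1,1}$ satisfies
$$V=G\big(\varphi_\infty+\beta\,\mathbb E|\nabla V+Y|\big),\qquad \mathbf a\cdot(\nabla V+Y)=\beta|\nabla V+Y|.\tag{A5}$$
The second identity holds almost surely at almost every state.

*Proof.* Write the optimal Q-function as $U_i(s\oplus a)/h$. Let $H_i=\max_aD_aU_i=D_{\pi_i}U_i\ge0$. The Bellman equation reads $U_i=e^{h\Delta}(hr_i+\gamma U_i+\gamma hH_i)$, or equivalently
$$U_i=G_h(r_i+\gamma H_i)=G_h(\varphi_i+\gamma H_i)+\psi_i .$$
Apply (A2) with policy $\pi_i$, first to $r_i+\gamma H_i$ and then to $r_i$. This gives
$$\int H_i=\langle\mu^{\pi_i},r_i\rangle-r_i(\mathcal S)\le C\big(\|\nabla G_hr_i\|_1+\|\mathcal EG_hr_i\|_1\big)\le C.$$

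Along a subsequence, $H_i$ therefore converges weakly to a measure $H$. Put $V=G(\varphi_\infty+H)$. Lemma A.1 gives $\nabla U_i=\nabla V+\nabla\psi_i+o_{L^1}(1)$ and $\|\mathcal EU_i\|_1\to0$. Hence
$$H_i=\beta|\nabla V+\nabla\psi_i|+o_{L^1}(1)=\pi_i\cdot(\nabla V+\nabla\psi_i)+o_{L^1}(1).$$
By (F6), along a further subsequence,
$$H=\beta\,\mathbb E|\nabla V+Y|=\mathbb E[\mathbf a\cdot(\nabla V+Y)].$$
Since $|\mathbf a|\le\beta$, this proves (A5). Along a subsequence on which $\mu^{\pi_i}\to\mu$ uniformly, the fluxes $(1-\gamma+\gamma\mu^{\pi_i})\pi_i$ converge to $\mu\,\mathbb E\mathbf a$. ∎

### A.3 The True Goal-Reaching Problem

**Lemma A.3 (Optimal value and direction).** There is $V^\star\in W^{1,1}$ with $V^\star=G(\delta_g+\beta|\nabla V^\star|)$, and $J_h^\star\to J^\star:=1+\beta\|\nabla V^\star\|_1>1$. Every limit pair satisfies
$$J^\star-\mu(g)=\int\mu\,\big(\beta|\nabla V^\star|-b\cdot\nabla V^\star\big).\tag{A6}$$
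Unless $\mathcal S$ is a ball centred at $g$, the vectors $\nabla V^\star(x)$ and $x-g$ are linearly independent for almost every $x$. On the torus this holds for every lift of $x-g$.

*Proof.* **Step 1: The value.** Choose $h\to0$ along which $J_h^\star$ tends to its lower limit. Apply Lemma A.2 with $r_i=\varphi_i=\delta_g$ and $\psi_i=0$. This yields $V^\star$ and a limit pair with $b\cdot\nabla V^\star=\beta|\nabla V^\star|$.

Equation (A3) with $\zeta=\delta_g+\beta|\nabla V^\star|$ is (A6). It shows that the lower limit equals $J^\star$ and that no limit point exceeds $J^\star$. Since $V^\star\ge G\delta_g>0$ is unbounded near $g$, it is not constant, and $J^\star>1$.

**Step 2: Regularity.** The kernel bound gives
$$|\nabla V^\star(x)|\le C|x-g|^{1-n}+C\int|x-s|^{1-n}|\nabla V^\star(s)|\,ds .$$
After $n+1$ iterations the integral kernel is bounded, so $|\nabla V^\star(x)|\le C|x-g|^{1-n}$. The integral equation then shows that $V^\star$ is $C^1$ on $\mathcal S\setminus\{g\}$, with zero normal derivative at walls.

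In the interior, away from $g$,
$$\Delta V^\star=\alpha V^\star-\beta|\nabla V^\star|.$$
Interior elliptic regularity, applied twice, gives $V^\star\in W^{3,2}_{\rm loc}$ there.

**Step 3: Radial symmetry spreads.** Write $y=x-g$ and $\Omega=y_i\partial_j-y_j\partial_i$. In a maze we work on the interior minus $g$. On the torus we lift to $\mathbb R^n\setminus(g+2\pi\mathbb Z^n)$. Both sets are connected.

The field $\Omega$ commutes with $\Delta$, and $\Omega|\nabla V^\star|^2=2\nabla V^\star\cdot\nabla\Omega V^\star$. Therefore, almost everywhere,
$$|\Delta\Omega V^\star|\le\alpha|\Omega V^\star|+\beta|\nabla\Omega V^\star|.$$
Suppose that $\nabla V^\star$ and $y$ are dependent on a set of positive measure. By (F5), every $\Omega V^\star$ vanishes identically. Locally, then, $V^\star=v(|y|)$, where
$$v''+\frac{n-1}{\varrho}v'=\alpha v-\beta|v'|.$$
Solutions of this ODE extend uniquely to $\varrho\in(0,\infty)$. By connectedness, one function $v$ represents $V^\star$ everywhere.

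**Step 4: Only a ball is possible.** On the torus, $V^\star$ is unbounded near every lift of $g$, while $v$ is continuous on $(0,\infty)$. This is a contradiction.

In a maze, let $\varrho_1\le\varrho_2$ be the least and greatest distances from $g$ to the boundary. At points attaining these distances the normal is radial, so $v'(\varrho_1)=v'(\varrho_2)=0$. At every zero of $v'$ in $(0,\varrho_2]$ we have $v''=\alpha v>0$, so there is at most one such zero. Hence $\varrho_1=\varrho_2$, and $\mathcal S$ is a ball centred at $g$. ∎

### A.4 Structure of the Ripple

Fix an even $\chi\in C_c^\infty(\mathbb R)$ that equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes beyond $2$. Set
$$\varphi=\chi(\Lambda/\lambda)\delta_g,\qquad\psi=A^{-1}G_h(r-\varphi).$$
Both $r$ and $\varphi$ have integral $1$. By (F2), $\|\varphi\|_1\le C$. The eigenfunctions span a dense subspace of $C(\mathcal S)$, so $\varphi\to\delta_g$ weakly as $\lambda\to\infty$.

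Fix also a real even Schwartz function $\eta$ with $\hat\eta(0)=\int\eta=1$ and $\hat\eta$ supported in $[-1,1]$. With $\vartheta=(n+3)\pi/4$ and $c_0=2|\mathcal S|(2\pi)^{-(n+1)/2}$, define
$$Z_{T,u}(x)=-c_0\sum_y\hat\eta(|y|/T)\,\frac{y}{|y|^{(n+3)/2}}\cos(u|y|-\vartheta).$$
In a maze the sum has the single term $y=x-g$. On the torus it runs over all lifts.

**Lemma A.4 (Ripple).** Suppose $\lambda\to\infty$ and $\tau\le(n+1)\log\lambda$. Then
$$\|\psi\|_1\le C/\lambda,\qquad\|\nabla\psi\|_p\le C,\qquad\|\mathcal E\psi\|_1\to0 .$$
For each admissible $T$,
$$\nabla\psi=Z_{T,\lambda}+R+o_{L^1}(1),\qquad\|R\|_2\le C_T.\tag{A7}$$
On the torus, $\limsup\|R\|_2\le CT^{-1/2}$ for $T\ge1$.

*Proof.* We expand sharp spectral projections, express $\psi$ through them, and then control its second derivatives.

**Step 1: Sharp projections.** For $u\ge1$, let $K_u=\sum_{\lambda_j\le u}\phi_j(g)\phi_j$. Put $\eta_T(t)=T\eta(Tt)$ and $\sigma=\mathbf 1_{[-u,u]}*\eta_T$, and write $K_u=\sigma(\Lambda)\delta_g+R_u$.

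For $t\ge0$ and every $N$, we have $|\mathbf 1_{t\le u}-\sigma(t)|\le C_N(1+T|t-u|)^{-N}$. Parseval's identity and (F4) give
$$\|R_u\|_2^2\le C_Tu^{n-1},\qquad\|\nabla R_u\|_2^2\le C_Tu^{n+1}.$$
On the torus, a shell of width $1/T$ and radius $t\ge u/2$ contains at most $Ct^{n-1}(T^{-1}+o(1))$ lattice points. Summing over these shells improves the second bound to $Cu^{n+1}(T^{-1}+o(1))$.

The Euclidean projection kernel is
$$K_t^0(y)=\int_{|\xi|\le t}e^{i\xi\cdot y}d\xi=\Big(\frac{2\pi t}{|y|}\Big)^{n/2}\mathsf J_{n/2}(t|y|),$$
where $\mathsf J$ denotes the Bessel function. Its gradient is
$$\nabla K_t^0(y)=-t\Big(\frac{2\pi t}{|y|}\Big)^{n/2}\mathsf J_{n/2+1}(t|y|)\,\frac{y}{|y|}.$$
By (F3),
$$\sigma(\Lambda)\delta_g(x)=|\mathcal S|(2\pi)^{-n}\sum_{|y|\le T}\int_0^\infty K_t^0(y)\big(\eta_T(t-u)-\eta_T(t+u)\big)dt .$$
Both Bessel functions are bounded by $Ct^{-1/2}$ at argument $t$. Each summand is therefore bounded by $C_Tu^{(n-1)/2}|y|^{-(n+1)/2}$, and its gradient by $u$ times this. Together with the bounds on $R_u$, this gives
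$$\|K_u\|_p\le Cu^{(n-1)/2},\qquad\|\nabla K_u\|_p\le Cu^{(n+1)/2}.$$

Next, $\mathsf J_{n/2+1}(t)=\sqrt{2/(\pi t)}\cos(t-\vartheta)+O(t^{-3/2})$, and
$$\int_{\mathbb R}\cos(t|y|-\vartheta)\,\eta_T(t-u)\,dt=\hat\eta(|y|/T)\cos(u|y|-\vartheta).$$
Dominated convergence yields, as $u\to\infty$,
$$u^{-(n+1)/2}\nabla K_u=Z_{T,u}+u^{-(n+1)/2}\nabla R_u+o_{L^1}(1).$$

Finally, $K_\lambda-r$ lies in the eigenspace of frequency $\lambda$. By (F4), its squared $L^2$ norm is $O(\lambda^{n-1})$, and $o(\lambda^{n-1})$ on the torus. All conclusions for $K_\lambda$ therefore hold for $r$, after changing $R_\lambda$.

**Step 2: A formula for $\psi$.** Define a probability density on $[\lambda,2\lambda]$ by
$$\theta(u)=-\frac{1}{m(\lambda)}\frac{d}{du}\big[m(u)\chi(u/\lambda)\big].$$
Comparing coefficients in the eigenbasis gives
$$\psi=\frac{m(\lambda)}{A}\Big(r-\int_\lambda^{2\lambda}K_u\,\theta(u)\,du\Big).$$
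Since $(1-\gamma)/(e^\tau-1)\le\alpha/\lambda^2$, we have $m(\lambda)/A=(1+o(1))\lambda^{-(n+1)/2}$. Step 1 now gives the bounds on $\|\psi\|_1$ and $\|\nabla\psi\|_p$.

On $[\lambda,2\lambda]$ we have $|m'(u)|\le2m(u)(1+hu^2)/u$, and both $m(u)$ and $m'(u)/u$ are monotone. Hence the supremum and the total variation of $(u/\lambda)^{(n+1)/2}\theta(u)$ are at most $C(1+\tau)/\lambda$, which tends to zero. Integration by parts in $u$ gives
$$\int_\lambda^{2\lambda}(u/\lambda)^{(n+1)/2}Z_{T,u}(x)\,\theta(u)\,du\to0\qquad(x\ne g).$$
By domination, the convergence also holds in $L^1$. Averaging the remaining terms of Step 1 proves (A7) and its refinement on the torus.

**Step 3: Second derivatives.** The frequencies of $\psi$ are at most $2\lambda$. Thus $\psi=e^{\Delta/\lambda^2}f$, where $f=\tilde\chi(\Lambda/\lambda)\psi$ and $\tilde\chi(t)=e^{t^2}\chi(t/2)$. By (F2), $\|f\|_1\le C/\lambda$. Since $h\lambda=\tau/\lambda\to0$, (F1) and (A1) give
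$$\|\mathcal E\psi\|_1\le Ch\lambda^2\|f\|_1+Ch^{1-1/p}\|\nabla\psi\|_p\to0 .$$
This completes the proof. ∎

For longer hold times a cruder bound suffices. Let $\lambda\ge1$ and $t\ge\lambda^{-2}$. By Cauchy–Schwarz and (F1),
$$\|e^{t\Delta}(\delta_g-r)\|_\infty\le\sup_x\sum_{j>d}e^{-t\lambda_j^2}\phi_j(x)^2\le e^{1-t\lambda^2}\sup_xq_{\lambda^{-2}}(x,x)\le C\lambda^ne^{-t\lambda^2}.\tag{A8}$$

### A.5 The Threshold

*Proof of Theorem 4.2.* **Step 1: Upper bound.** If $\tau>(n+1)\log\lambda$, then (A8) gives $|\langle\mu^\pi,r\rangle-\mu^\pi(g)|\le C/\lambda$ for every policy. This is because $\mu^\pi$ is a mixture of the kernels $q_h$.

Otherwise, (A2), Lemma A.1 and Lemma A.4 give
$$|\langle\mu^\pi,r-\varphi\rangle|=A\,\Big|\int D_a\psi\,d\nu^\pi\Big|\le CA,$$
and (A4) applies to $\varphi$. In both cases,
$$\sup_\pi|\langle\mu^\pi,r\rangle-J_h(\pi)|\le CA+o(1).$$
The FB policy maximizes $\langle\mu^\pi,r\rangle$, and $J_h^\star\to J^\star$. This proves the regret bound and sufficiency.

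**Step 2: Optimality forces the ripple to align with $\nabla V^\star$.** Suppose that the returns tend to $J^\star$, but $A/(1+A)\to\kappa>0$ along a subsequence. Then $\tau\le(n+1)\log\lambda$ eventually. Scaling a reward by a positive number preserves its greedy policies, so Lemma A.2 applies with
$$r_i=\frac{r}{1+A},\qquad\varphi_i=\frac{\varphi}{1+A},\qquad\psi_i=\frac{A\psi}{1+A}.\tag{A9}$$

The limit pair has $\mu(g)=J^\star>0$. Choose an admissible $T<1$ and a ball $O$ about $g$, of radius less than $T$, on which $\mu>0$. By Lemma A.3, almost everywhere on $O$,
$$\mathbb E\mathbf a=b^\star:=\beta\,\nabla V^\star/|\nabla V^\star| .$$
This is an extreme point of the action ball, so $\mathbf a=b^\star$ almost surely. By (A5), $\nabla V+Y$ is almost surely a multiple of $b^\star$.

Since $\|\psi\|_1\to0$, we have $\mathbb EY=0$. Taking expectations shows that $\nabla V$ is a multiple of $b^\star$, and hence so is $Y$. By (F6), the component of $\nabla\psi$ orthogonal to $b^\star$ tends to zero in $L^1(O)$.

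**Step 3: The ripple has a nonzero radial part.** Write $y=x-g$. Along a further subsequence, let $\Gamma$ be the weak limit in $L^p(O)$ of $\cos(\lambda|y|-\vartheta)\nabla\psi$. By Step 2, $\Gamma$ is parallel to $\nabla V^\star$.

For each rotation field $\Omega=y_i\partial_j-y_j\partial_i$,
$$\cos(\lambda|y|-\vartheta)\,\Omega\psi=\Omega\big(\psi\cos(\lambda|y|-\vartheta)\big)\to0$$
in distributions. Hence $\Gamma$ is also parallel to $y$. Lemma A.3 forces $\Gamma=0$ almost everywhere.

On the other hand, $\cos^2(\lambda|y|-\vartheta)\to\frac12$ weak-$*$. Equation (A7) therefore gives
$$\Gamma=-\frac{c_0}{2}\,\hat\eta(|y|/T)\frac{y}{|y|^{(n+3)/2}}+\Gamma',\qquad\Gamma'\in L^2(O).$$
The first term is not in $L^2(O)$, because $\hat\eta(0)=1$ and $|y|^{-(n+1)}$ is not integrable at the origin. So $\Gamma\ne0$, a contradiction. ∎

*Proof of Corollary 4.3.* Put $h=kh_0$. Compare the flux of the repeated policy in $\mathcal M_{h_0}$ with that of $\pi_{B(g)}$ in $\mathcal M_h$. The discount weights of the $l$-th block of $k$ steps sum to $(1-\gamma)\gamma^l$. Within a block, the state moves by $O(\sqrt h)$ in expectation.

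The two fluxes therefore differ by $o(1)$ against Lipschitz test fields. By the proof of Lemma A.1, the two returns differ by $o(1)$. Also $J^\star_{h_0}\to J^\star$. By Theorem 4.2, the regret vanishes exactly when $A\to0$.

The function $\tau/(e^\tau-1)$ decreases from $1$ to $0$, which settles $n=2$ and $n=3$. For $n\ge4$, set $\tau=\frac{n-3}{2}\log\lambda+\log\log\lambda+t$ with $t$ fixed. Then $A\to\frac{n-3}{2}e^{-t}$, and monotonicity in $\tau$ gives the claim. ∎

*Proof of Proposition 6.1.* The inferred reward is $e^{\varepsilon\Delta}r$. By (A8), it is uniformly within $C/\lambda$ of $q_\varepsilon(g,\cdot)$, so it converges weakly to $\delta_g$. The claim follows from (A4), the optimality of $\pi_z$ for this reward, and $J_h^\star\to J^\star$. ∎

### A.6 The Limiting Policy on the Torus

*Proof of Theorem 5.1.* **Step 1: The phases become independent.** Assume first that $\tau\le(n+1)\log\lambda$. Work on a fundamental domain. Consider finitely many distinct $v\in2\pi\mathbb Z^n$ and integers $l_v$, not all zero, and put
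$$\Phi(x)=\sum_vl_v|x-g+v|.$$
This function is analytic on $\mathbb R^n$ minus finitely many points, which is a connected set. It is not constant, since it fails to be differentiable at one of those points. Hence $\nabla\Phi\ne0$ almost everywhere.

It follows that $\Phi$ pushes absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $e^{i\lambda\Phi}\to0$ weak-$*$. By Weyl's criterion, the phases $\lambda|x-g+v|$ modulo $2\pi$ generate independent uniform variables.

Therefore $Z_{T,\lambda}$ generates $Z_T$, the series for $Z$ with the additional weights $\hat\eta(|y|/T)$. We have $\sum_y|y|^{-(n+1)}\le C\operatorname{dist}(x,g)^{-(n+1)}$. Orthogonality of the terms and dominated convergence give $\int\mathbb E|Z_T-Z|\to0$ as $T\to\infty$.

Lemma A.4 gives $\limsup\|\nabla\psi-Z_{T,\lambda}\|_1\le CT^{-1/2}$. Test against bounded integrands that are uniformly Lipschitz in the vector variable, and let $T\to\infty$. This shows that $\nabla\psi$ generates $Z$.

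**Step 2: Subsequential limits.** Apply Lemma A.2 with (A9). Then $\varphi_\infty=(1-\kappa)\delta_g$, and $Y$ has the law of $\kappa Z$. This gives a solution of (2).

Along a subsequence with $\tau>(n+1)\log\lambda$, we have $\kappa=0$. Take instead $r_i=r$, $\varphi_i=\delta_g$ and $\psi_i=G_h(r-\delta_g)$. Summing (A8) gives $\|\psi_i\|_\infty\le Ch/\lambda$, so $|D_a\psi_i|\le C/\lambda$. Since $u^2m(u)\le1$,
$$\|\nabla\psi_i\|_2^2=\sum_{j>d}\lambda_j^2m(\lambda_j)^2\phi_j(g)^2\le|\psi_i(g)|\to0 .$$
Lemma A.2 applies with $Y=0$ and again gives (2).

**Step 3: The policy.** If $\kappa=0$, the argument of Lemma A.3 gives $\nabla V\ne0$ almost everywhere. Equation (A5) then yields (3).

Let $\kappa>0$. Given any line, some lift $y$ is not parallel to it. Conditioning on all other phases shows that $\nabla V+\kappa Z$ lies on that line with probability zero. This vector is thus almost surely nonzero, and its direction is not deterministic. Equation (A5) yields (3), and strict convexity of the ball gives $|b|<\beta$.

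In both cases, (A3) is the weak form of the equation for $\mu$.

**Step 4: Uniqueness.** The difference $W$ of two solutions of (2) satisfies $W=G(c\cdot\nabla W)$ for a measurable field $c$ with $|c|\le\beta$. Iterating the kernel bound as in Lemma A.3 shows that $\nabla W$ is bounded, so $W\in W^{2,n}$. The strong maximum principle for $\Delta+c\cdot\nabla-\alpha$ gives $W=0$ (Gilbarg and Trudinger, 2001, Theorem 9.6).

The operator $\mathcal K\zeta=b\cdot\nabla G\zeta$ is compact on $L^1$, by Step 1 of Lemma A.1. The preceding argument with $c=b$ shows that $I-\mathcal K$ is injective. By the Fredholm alternative, it is onto. Equation (A3) reads $\langle\mu,(I-\mathcal K)\zeta\rangle=\int\zeta$, so it determines $\mu$.

All subsequential limits therefore agree, and the whole sequence converges. ∎

*Proof of Corollary 5.2.* We let $\beta\to0$ in the limit equations. The constant $\sup_x\|\nabla_sG(x,\cdot)\|_1$ does not depend on $\beta$. By (A3), every limit pair has $\|\mu-1\|_\infty=O(\beta)$, and hence
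$$\frac{\mu(g)-1}{\beta}=\int\frac{b}{\beta}\cdot\nabla G\delta_g+O(\beta).$$
The equation for $V^\star$ similarly gives $(J^\star-1)/\beta=\|\nabla G\delta_g\|_1+O(\beta)$.

For $d=2n+1$, the inferred reward is $r=1+2\sum_l\cos y_l$, where $y=x-g$. Lemma A.2 with $\varphi_i=r$ and $\psi_i=0$ gives $\|\nabla V-\nabla Gr\|_1=O(\beta)$. Thus $b/\beta\to\nabla Gr/|\nabla Gr|$ in measure, for any choice of subsequential limits.

We have $\partial_lGr=-2\sin y_l/(1+\alpha)$. The heat kernel of the torus is a product of even functions that decrease strictly on $(0,\pi)$. So $\partial_lG\delta_g$ also has the sign of $-\sin y_l$. The limiting integral is therefore positive, which proves part 1.

If $A\to\infty$, then $\kappa=1$. Equation (2) gives
$$\|\nabla V\|_1\le C\beta\Big(\|\nabla V\|_1+\int\mathbb E|Z|\Big),$$
so $\nabla V\to0$ in $L^1$ as $\beta\to0$. The law of $Z(x)$ is symmetric and has no atom at zero. Hence $v\mapsto\mathbb E\big[(v+Z(x))/|v+Z(x)|\big]$ is continuous at $v=0$ and vanishes there. By (3), $b/\beta\to0$ in measure. Dominated convergence proves part 2. ∎
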